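\documentclass[10pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Esq}[1]{\mathbb{E}\bigl[\lVert #1\rVert_2^2\bigr]}
\DeclareMathOperator{\Equi}{Equi}
\DeclareMathOperator{\ran}{ran}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries Exact Learning from Partial Self-supervision:\\ A Proof by One Linear System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
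\maketitle

\begin{abstract}
\noindent
In undersampled inverse problems, training targets may be available only on a fixed part of the measurement domain, and only with noise. Walder, Haltmeier, Neumann, Gruber and Hwang proved that, under invariance and coverage assumptions, regression on these targets over equivariant maps still yields the conditional expectation of the complete clean measurement. Their proof first constructs an equivariant regression function and then compares the masked risk with the full risk through a tight-frame identity. We give a shorter proof in which no risks are compared. The supervised outputs of a map along an orbit define a linear system with at most one solution. For an equivariant map, its own output solves the system. For an optimal map, the conditional expectation solves it. The same system provides the existence of an equivariant minimizer. Apart from linear algebra, only the basic properties of conditional expectation are used.
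\end{abstract}

\section{Introduction}

Let $A\colon\R^N\to\R^M$ be a forward map, and for $J\subseteq\{1,\dots,M\}$ let $P_J$ be the projection of $\R^M$ that sets the coordinates outside $J$ to zero. We consider the task of predicting the complete measurement $Ax$ of an unknown signal $x$ from
\begin{equation}\label{eq:ip}
y_I=P_IAx+\epsilon_I ,
\end{equation}
where $I$ is a fixed sampling set and $\epsilon_I$ is noise. In sparse-view computed tomography, for instance, $Ax$ is a sinogram and $I$ consists of a few of its views.

\paragraph{Self-supervised reconstruction:}
Under a squared loss, clean targets can be replaced by unbiased noisy ones, which is the principle of Noise2Noise \cite{n2n}. Missing coordinates of the target call for further structure, such as varying masks or symmetries of the signal distribution; see the survey \cite{survey}. In particular, equivariant splitting \cite{es} combines random measurement splits with symmetry and identifies a conditional expectation under a full-rank condition.

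\paragraph{Partial self-supervision:}
In the ELIPPS framework of Walder, Haltmeier, Neumann, Gruber and Hwang \cite{elipps}, the target accompanying \eqref{eq:ip} is
\begin{equation}\label{eq:partial}
y_S=P_SAx+\epsilon_S ,
\end{equation}
with one supervision set $S$ for all samples. Their central theorem \cite[Theorem~2.11]{elipps} states that the equivariant minimizers of the masked risk $\Esq{P_Sg(Y_I)-Y_S}$ reproduce $\E[AX\mid Y_I]$ in every coordinate. It extends a result for noise-free inpainting \cite[Theorem~3.7]{local}. These two works are the closest to ours, and their proofs are the only ones known to us. Both have two parts. The first shows that the regression function of the complete target is equivariant. The second averages the masked risk over the transformations and thereby converts it into a multiple of the full risk.

\paragraph{Main contributions:}
We show that the second part can be dropped if the equivariant map in the first part is built from supervised coordinates only. One construction then gives both existence and uniqueness.

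In detail: (i) We prove the theorem under its original hypotheses, including attainment of the minimum (Theorem~\ref{thm:main}). The proof needs no auxiliary lemma and uses the coverage condition only as an injectivity statement. (ii) We recover the equivalence of the two risks afterwards, as the equality case of an error bound that also covers non-equivariant maps (Corollary~\ref{cor:risk}). (iii) For completeness, we deduce the version for factorized architectures, \cite[Corollary~2.29]{elipps} (Corollary~\ref{cor:arch}). The simplification we claim is (i).

The algebra behind the construction is familiar. A permutation-equivariant map is determined by one output coordinate per orbit \cite{sannai}, and least-squares reconstruction from a group frame respects the group action (see \cite{eldar} for abelian groups). Reassembling a vector from its transformed and masked copies appears as a hypothesis in \cite[Condition~3.6]{local}. Predictions on different masks are combined in \cite{n2s} and, with matrix weights, in \cite[Proposition~1]{es}. What we add is the observation that this reassembly, applied to a minimizer of the masked risk, already proves the theorem.

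\section{Learning from Incomplete Supervision}

The signal and the noise are random vectors (RVs) on one probability space, and capital letters denote the random counterparts of $x$, $y_I$ and $y_S$. All maps are Borel measurable. Equations between RVs hold almost surely, and $\stackrel{d}{=}$ denotes equality of laws.

\subsection{Preliminaries}\label{sec:prelim}

\begin{definition}[Equivariance]
Let $\T$ be a group of invertible linear maps on $\R^M$. We write $\Equi(\R^M;\T)$ for the set of maps $g\colon\R^M\to\R^M$ with $g(Ty)=Tg(y)$ for all $y\in\R^M$ and $T\in\T$, and call these maps equivariant.
\end{definition}

\begin{definition}[Regression function]
Let $Y$ and $W$ be RVs with $W$ square-integrable. A regression function of the pair $(Y,W)$ is any map $m$ with $m(Y)=\E[W\mid Y]$.
\end{definition}

Regression functions exist, because every $\sigma(Y)$-measurable RV is a Borel function of $Y$. We use the least-squares property of conditional expectation \cite{kallenberg}: if $m(Y)$ is square-integrable, then
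\begin{equation}\label{eq:ls}
\Esq{m(Y)-W}=\Esq{m(Y)-\E[W\mid Y]}+\Esq{\E[W\mid Y]-W}.
\end{equation}
Thus the regression functions are exactly the minimizers of the left-hand side. In particular, pairs with the same law have the same regression functions.

\subsection{Self-supervision in the measurement domain}

The following hypotheses are those of \cite[Condition~2.9]{elipps}, with the same numbering.

\begin{condition}\label{cond:main}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item The map $A\colon\R^N\to\R^M$ is deterministic and need not be linear.
\item The sets $I,S\subseteq\{1,\dots,M\}$ are deterministic.
\item $Y_I=P_IAX+\epsilon_I$ and $Y_S=P_SAX+\epsilon_S$.
\item\label{a:noise} $X$, $\epsilon_I$, $\epsilon_S$ have finite second moments, and $\E[\epsilon_S\mid X,\epsilon_I]=0$.
\item\label{a:group} $\T=\{T_1,\dots,T_L\}$ is a subgroup of $\mathrm{GL}(\R^M)$ with $L$ elements.
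\item\label{a:inv} $(TY_I,TAX)\stackrel{d}{=}(Y_I,AX)$ for all $T\in\T$.
\item\label{a:cover} For some $c>0$, the identity $\sum_{T\in\T}\|P_STv\|_2^2=c\|v\|_2^2$ holds on $\R^M$.
\end{enumerate}
\end{condition}

We call $g\colon\R^M\to\R^M$ \emph{admissible} if $g(Y_I)$ is square-integrable. As in \cite{elipps}, only admissible maps compete in a minimization. We write
\[
\risk(g):=\Esq{P_Sg(Y_I)-Y_S},\qquad Z:=\E[AX\mid Y_I].
\]

\begin{remark}[Integrability]
We take $AX$ to be square-integrable, as is implicit in \cite{elipps}. This only excludes the case $\risk\equiv\infty$. Indeed, if an admissible map has finite risk, then $Y_S$ is square-integrable. So are, in turn, $P_SAX$ by \ref{a:noise}, every $P_STAX$ by \ref{a:inv}, and $AX$ by \ref{a:cover}.
\end{remark}

\begin{theorem}[Exact learning; {\cite[Theorem~2.11]{elipps}}]\label{thm:main}
Under Condition~\ref{cond:main}, the risk $\risk$ attains its minimum over $\Equi(\R^M;\T)$, and an equivariant map $g$ is a minimizer if and only if $g(Y_I)=\E[AX\mid Y_I]$.
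\end{theorem}

\begin{proof}
For any map $g\colon\R^M\to\R^M$, let $g^\sharp(y)$ be the least-squares solution $v\in\R^M$ of the linear system
\begin{equation}\label{eq:system}
P_STv=P_Sg(Ty),\qquad T\in\T .
\end{equation}
The system matrix is injective by \ref{a:cover}. Hence $g^\sharp(y)$ is unique and linear in the right-hand side, so $g^\sharp$ is measurable. Replacing $(y,v)$ by $(Uy,Uv)$ with $U\in\T$ only permutes the equations, so $g^\sharp$ is equivariant. If $g$ is itself equivariant, then $v=g(y)$ solves \eqref{eq:system}, so $g^\sharp=g$.

By \ref{a:noise} we have $\E[\epsilon_S\mid Y_I]=0$. According to \eqref{eq:ls}, the minimizers of $\risk$ among \emph{all} admissible maps are therefore those with
\begin{equation}\label{eq:opt}
P_Sg(Y_I)=\E[P_SAX\mid Y_I]=P_SZ ,
\end{equation}
and such maps exist. Let $g$ be one of them. Then $P_Sg$ is a regression function of $(Y_I,P_SAX)$, and by \ref{a:inv} also of $(TY_I,P_STAX)$. Since $\sigma(TY_I)=\sigma(Y_I)$, this gives
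\begin{equation}\label{eq:transport}
P_Sg(TY_I)=\E[P_STAX\mid TY_I]=P_STZ,\qquad T\in\T .
\end{equation}
Thus $v=Z$ solves \eqref{eq:system} at $y=Y_I$, and so $g^\sharp(Y_I)=Z$.

In particular, some equivariant map has the value $Z$ at $Y_I$. Every such map satisfies \eqref{eq:opt} and so attains the unconstrained minimum. Consequently every minimizer $g$ over $\Equi(\R^M;\T)$ is an unconstrained minimizer, and $g(Y_I)=g^\sharp(Y_I)=Z$.
\end{proof}

\begin{remark}[Comparison with the original proof]
Line \eqref{eq:transport} is the masked counterpart of \cite[Lemma~2.7]{elipps}, and $g^\sharp$ takes the place of the symmetrization in \cite[Lemma~2.8]{elipps}. In \cite{elipps} these lemmas are preparatory. The proof proper then passes from the noisy masked risk to the clean masked risk, to its average over the group, and by tightness to the full risk. Of this chain we retain only $\E[\epsilon_S\mid Y_I]=0$.

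Tightness is not used either. The proof holds word for word if \ref{a:cover} is weakened to $\bigcap_{T\in\T}\ker(P_ST)=\{0\}$. For coordinate permutations this says that $S$ meets every orbit. In \cite{elipps} that case follows from a separate argument (Theorem~2.17 there, with $Q=\id$ and $\delta=0$).
\end{remark}

\begin{remark}[Why the group average does not suffice]
Under \ref{a:cover} the normal equations of \eqref{eq:system} give
\[
g^\sharp(y)=\frac1c\sum_{T\in\T}T^{\top}P_S\,g(Ty).
\]
This formula reads $g$ only on $S$, where the risk controls it. The usual average $\frac1L\sum_{T}T^{-1}g(Ty)$ also reads the other coordinates. For example, let $X$ be standard Gaussian in $\R^2$, let $A=\id$, $I=\{1,2\}$ and $S=\{1\}$, let the noise vanish, and let $\T$ be generated by the coordinate swap. Then $Z=Y_I$, and $g(y)=(y_1,0)$ has zero risk. Its group average is $y/2$, whereas $g^\sharp(y)=y$.
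\end{remark}

The relation between the two risks, which the proof avoided, is useful for classes that do not contain a minimizer. Combining \eqref{eq:system} with the risk averaging of \cite{elipps,local} recovers it, and with it \cite[Corollary~2.13]{elipps}.

\begin{corollary}[Excess risk of arbitrary maps]\label{cor:risk}
Under Condition~\ref{cond:main}, every admissible map $g$ satisfies
\begin{equation}\label{eq:excess}
\frac cL\,\Esq{g^\sharp(Y_I)-Z}\;\le\;\risk(g)-\min\risk ,
\end{equation}
with equality if $g$ is equivariant. Hence $\risk(g)$, $\Esq{g(Y_I)-Z}$ and $\Esq{g(Y_I)-AX}$ have the same minimizers over any class of admissible equivariant maps.
\end{corollary}

\begin{proof}
Let $g_*$ be an equivariant minimizer. By \eqref{eq:ls}, the right-hand side of \eqref{eq:excess} equals $\Esq{P_Sg(Y_I)-P_Sg_*(Y_I)}$. Here $Y_I$ may be replaced by $TY_I$, and $g_*(TY_I)=TZ$. Summing over $T$ gives
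\[
L\bigl(\risk(g)-\min\risk\bigr)=\E[q(Y_I,Z)],\qquad
q(y,v):=\sum_{T\in\T}\|P_STv-P_Sg(Ty)\|_2^2 .
\]
Since $g^\sharp(y)$ minimizes the quadratic function $q(y,\cdot)$, condition \ref{a:cover} yields
\[
q(y,v)=q(y,g^\sharp(y))+c\,\|v-g^\sharp(y)\|_2^2 .
\]
The first term is nonnegative, and it vanishes for equivariant $g$. This proves \eqref{eq:excess} and the equality case. The last assertion follows from $g^\sharp=g$ and from \eqref{eq:ls} with $W=AX$.
\end{proof}

At the level of expectations, equivariance therefore need not be imposed during training. Any map with small excess masked risk is turned into a good predictor of the complete measurement by solving \eqref{eq:system}.

\subsection{Image reconstruction}

In \cite{elipps} the predictor has the form $A\circ f\circ B$, with an initial reconstruction $B$ and an image-space map $f$. To pass to this class it suffices to find one member with value $Z$. We do so by condensing the arguments of \cite[Theorem~2.23 and Corollary~2.28]{elipps}, under the same hypotheses.

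\begin{condition}\label{cond:arch}
The map $A$ is linear. With $\Pi$ the orthogonal projection onto $\ran(P_IA)$:
\begin{enumerate}[label=(B\arabic*)]
\item\label{b:inverse} The map $B\colon\R^M\to\R^N$ satisfies $P_IA\circ B=\Pi$.
\item\label{b:twine} $\{S_1,\dots,S_L\}$ is a subgroup of $\mathrm{GL}(\R^N)$ with $L$ elements, and $T_\ell A=AS_\ell$ and $B\circ T_\ell=S_\ell\circ B$ for all $\ell$.
\item\label{b:noise} The noise $\epsilon_I$ is independent of $AX$, and $\Pi\epsilon_I$ is independent of $(\id-\Pi)\epsilon_I$.
\end{enumerate}
\end{condition}

\begin{corollary}[Factorized architectures; {\cite[Corollary~2.29]{elipps}}]\label{cor:arch}
Let Conditions~\ref{cond:main} and~\ref{cond:arch} hold, and let $\mathcal C$ consist of the maps $A\circ f\circ B$ where $f\colon\R^N\to\R^N$ commutes with every $S_\ell$. Then $\risk$ attains its minimum over $\mathcal C$, and $g\in\mathcal C$ is a minimizer if and only if $g(Y_I)=\E[AX\mid Y_I]$.
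\end{corollary}

\begin{proof}
By \ref{b:twine} we have $\mathcal C\subseteq\Equi(\R^M;\T)$. In view of Theorem~\ref{thm:main}, we only need one $g\in\mathcal C$ with $g(Y_I)=Z$.

By \ref{b:noise}, the component $(\id-\Pi)Y_I=(\id-\Pi)\epsilon_I$ is independent of $(AX,\Pi Y_I)$. Hence $Z=\E[AX\mid\Pi Y_I]=m(\Pi Y_I)$ for some map $m$. Put $f_0:=A^\dagger\circ m\circ P_IA$, with $A^\dagger$ the pseudoinverse, and $g_0:=A\circ f_0\circ B$. As $Z$ takes values in $\ran(A)$, condition \ref{b:inverse} gives $g_0(Y_I)=AA^\dagger Z=Z$. So $g_0$ is a regression function of $(Y_I,AX)$, and $g_0(T_\ell Y_I)=T_\ell Z$ follows as in \eqref{eq:transport}.

The average $f:=\frac1L\sum_\ell S_\ell^{-1}\circ f_0\circ S_\ell$ commutes with each $S_k$, because right multiplication by $S_k$ permutes the group. By \ref{b:twine},
\[
A f(B(Y_I))=\frac1L\sum_{\ell=1}^L T_\ell^{-1}g_0(T_\ell Y_I)=Z .\qedhere
\]
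\end{proof}

\section{Conclusion}

Exact learning from partial self-supervision reduces to uniqueness in the linear system \eqref{eq:system}. Regression fixes the supervised coordinates, invariance makes the conditional expectation a solution of the system, and coverage leaves no other solution. The tight-frame identity and the comparison of risks enter only in the quantitative Corollary~\ref{cor:risk}. That corollary also suggests applying \eqref{eq:system} after training an unconstrained network. We have not examined how this compares with equivariant training on finite samples.

\end{document}
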